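# Tight Bounds on Degeneralization for the (F,G)-fragment of LTL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The translation of the (**F**,**G**)-fragment of LTL by Křetínský and Esparza first builds a deterministic generalized Rabin automaton. A Rabin automaton is then obtained by copying the state space, and the number of copies can be doubly exponential in the length $n$ of the formula. We ask how many copies are really needed. When the number of atomic propositions is unrestricted, the worst-case answer is $2^{\Theta(n\log^2 n)}$. This factor suffices to turn any deterministic automaton for the formula into a parity automaton. Conversely, for some formulae every deterministic Rabin automaton exceeds the generalized one by such a factor. We also show that the worst-case number of Rabin pairs needed for the fragment is $\Theta(n\log n)$.

## 1 Introduction

Algorithms for synthesis and for probabilistic model checking often take their specification as a deterministic $\omega$-automaton. Křetínský and Esparza [KE12] showed how to obtain one directly from a formula built with the operators **F** and **G**, and direct translations now exist for the whole logic [EKS20]. Their automaton stores only what remains to be satisfied, together with one letter. Everything else is left to a *generalized Rabin* condition. To get an ordinary Rabin condition, they multiply the state space by a number called the $\mathcal{GR}$-factor, which they bound by $n^{2^n}$ for formulae of length $n$.

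This factor has shaped later work. Under the name *degeneralization index*, its doubly exponential growth motivates the algorithms of [CGK13], which work with the generalized condition directly. The translation of [BBKS13] has a factor of the same order. Better transformations are known for acceptance conditions in general. A Boolean combination of $k$ Büchi conditions becomes a parity condition at a cost of about $k!$, by appearance records or Zielonka trees [Zie98, DJW97, HLP24]. A factorial is already necessary for conjunctions of strong fairness constraints [DJW97, Löd99]. Further, [CCF21] gives an optimal transformation of any given Muller automaton into a parity automaton.

However, these results do not determine the cost in terms of the formula. When operators are nested, the set of letters that a subformula waits for depends on the truth of its own subformulae. Exponentially many Büchi conditions can thus arise, and the usual removal of nesting from fairness formulae is exponential too [MS17]. To our knowledge, the necessary factor was only known to lie between $2^{\Omega(n\log n)}$ and a double exponential.

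We therefore ask: *how much larger than the smallest generalized Rabin automaton for a formula can its smallest Rabin automaton be?* The answer is $2^{\Theta(n\log^2 n)}$. The double exponential is never needed, but strong fairness constraints are not the worst case either. Here $n$ counts repeated subformulae repeatedly, and the lower bound uses a growing set of propositions. Section 7 shows that both conventions matter.

The upper bound applies the standard automaton of a Zielonka tree to a tree of height $\mathcal O(n\log n)$. We bound the height by counting changes of truth values, an idea familiar from the evaluation of trees of NP queries [Got95, Sch03]. Most of the work is in the lower bound. We nest Gray codes to obtain formulae whose truth value alternates $\Omega(n\log n)$ times as letters cease to recur, while their generalized Rabin automata stay small.

## 2 Linear Temporal Logic and Automata

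We consider formulae given by

$$\varphi ::= a \mid \neg a \mid \varphi\wedge\varphi \mid \varphi\vee\varphi \mid \mathbf F\varphi \mid \mathbf G\varphi$$

with the usual semantics. Other negations are understood to be pushed to the propositions. The *length* of $\varphi$ is the size of its syntactic tree. The alphabet is $\Sigma=2^{Ap}$, where $Ap$ is the set of propositions in $\varphi$. We write $w_i$ for the suffix of $w$ starting at position $i\ge0$, and $\mathrm{Inf}(w)$ for the set of letters occurring infinitely often in $w$. Logarithms are binary.

All automata are deterministic and complete. Acceptance depends on the set of states visited infinitely often, and a Muller condition is an arbitrary family of such sets. A set satisfies a Rabin pair $(F,I)$ if it avoids $F$ and meets $I$. A Rabin condition is a disjunction of pairs, and a generalized Rabin condition is a positive Boolean combination of pairs. A parity condition requires the least priority seen infinitely often to be even. With priorities $0,\dots,2H+1$, it is a Rabin condition with $H+1$ pairs. By $|\mathcal B|$ we denote the number of reachable states of $\mathcal B$.

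Let $\mathbb T$ be the set of *occurrences* of subformulae $\mathbf F\psi$ and $\mathbf G\psi$ in $\varphi$. A *valuation* is a map $x:\mathbb T\to\{0,1\}$. Given a non-empty finite word $u$, assign the values $x$ to position $|u|$ and evaluate all subformulae backwards along $u$, using

$$\mathbf F\psi\equiv\psi\vee\mathbf{XF}\psi,\qquad \mathbf G\psi\equiv\psi\wedge\mathbf{XG}\psi .$$

Let $\xi_u(x)$ be the value obtained for $\varphi$ at position $0$. If $x$ gives the actual truth values on $w$, then

$$uw\models\varphi\iff \xi_u(x)=1. \tag{1}$$

Let $\mathcal A(\varphi)$ be the generalized Rabin automaton of [KE12, Definitions 4 and 15]. We need two facts about it. It recognizes $\varphi$ [KE12, Proposition 16]. By its definition, the state reached on $u\alpha$, for $u\in\Sigma^+$ and $\alpha\in\Sigma$, is determined by $\xi_u$ and $\alpha$. Hence

$$|\mathcal A(\varphi)|\le 1+|\Sigma|\cdot\big(1+|\{\xi_u\mid u\in\Sigma^+\}|\big). \tag{2}$$

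**Theorem 1.**

1. *Let $\varphi$ have length $n$ and let $\mathcal B$ be any deterministic Muller automaton for $\varphi$, for instance $\mathcal A(\varphi)$. Then $\varphi$ has a deterministic parity automaton with at most $|\mathcal B|\cdot2^{\mathcal O(n\log^2n)}$ states and $\mathcal O(n\log n)$ priorities.*
2. *For all large $n$ there is a formula $\varphi$ of length at most $n$ such that every deterministic Rabin automaton for $\varphi$ has at least $|\mathcal A(\varphi)|\cdot 2^{\Omega(n\log^2 n)}$ states.*
3. *For all large $n$ there is a formula of length at most $n$ for which every deterministic Rabin automaton has $\Omega(n\log n)$ pairs.*

Section 3 gives the construction for the first claim, and Sections 4 and 5 treat the other two. Section 6 combines the estimates.

## 3 Parity Condition

Fix $\varphi$ and $\mathcal B$, and let $t=|\mathbb T|$. We may assume $t\ge1$. Nesting makes $\mathbb T$ a forest, in which the *children* of $v$ are the maximal elements of $\mathbb T$ properly inside $v$. Let $t_v$ be the size of the subtree of $v$, including $v$.

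The plan is to identify the values that the elements of $\mathbb T$ take in the limit. For $v=\mathbf F\psi$, let $K_v(x)$ be the set of letters that make $\psi$ true when the children of $v$ have the values given by $x$. For $v=\mathbf G\psi$, let $K_v(x)$ be the set of letters that make $\psi$ false under these values.

**Definition 2 (Limit valuation).** *For $S\subseteq\Sigma$, the valuation $\lambda_S$ is defined bottom-up. Call $v$* active *in $S$ if $S\cap K_v(\lambda_S)\ne\emptyset$. An $\mathbf F$-occurrence has value $1$ iff it is active, and a $\mathbf G$-occurrence has value $1$ iff it is not active.*

For every word $w$ and almost all $i$, the truth values on $w_i$ are given by $\lambda_{\mathrm{Inf}(w)}$. This follows by induction. Once the children of $\mathbf F\psi$ have reached their limit values, $\psi$ holds exactly at the positions carrying a letter of $K_{\mathbf F\psi}(\lambda_{\mathrm{Inf}(w)})$. The case of $\mathbf G\psi$ is dual.

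**Definition 3 (Valuation tree).** *The ordered tree $\mathcal Z$ has nodes $\nu$ labelled by sets $S_\nu\subseteq\Sigma$. The root is labelled by $\Sigma$. A node labelled by $S$ has, for each $v$ active in $S$, a $v$-edge to a child labelled by $S\setminus K_v(\lambda_S)$.*

Labels decrease strictly along edges, so $\mathcal Z$ is finite.

*Example 4.* Let $\varphi=\mathbf{GF}(a\wedge\mathbf Fb)$. The occurrences active in $\Sigma$ are $\mathbf Fb$ and $\mathbf F(a\wedge\mathbf Fb)$. The root thus has two children, labelled by the letters without $b$ and the letters without $a$. A word that leaves both sets infinitely often has the limit valuation $\lambda_\Sigma$ and satisfies $\varphi$.

We traverse $\mathcal Z$ as one traverses a Zielonka tree [DJW97, CCF21]. For each state $q$ of $\mathcal B$ reachable by a non-empty word, fix such a word $u_q$.

**Definition 5.** *The states of $\mathcal P$ are triples consisting of a state of $\mathcal B$, a leaf of $\mathcal Z$ and a priority. The initial triple is any one containing the initial state of $\mathcal B$. On reading $\alpha$ in $(q,\ell,p)$, the automaton* selects *the deepest node $\nu$ on the branch to $\ell$ with $\alpha\in S_\nu$. It moves to $(q',\ell',p')$, where*

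- *$q'$ is the $\alpha$-successor of $q$;*
- *$\ell'=\ell$ if $\nu=\ell$, and otherwise $\ell'$ is the leftmost leaf under the child of $\nu$ that cyclically follows the child leading to $\ell$;*
- *$p'=2\cdot\mathrm{depth}(\nu)+1-\xi_{u_{q'}}(\lambda_{S_\nu})$.*

### 3.1 Correctness

**Proposition 6.** *$\mathcal P$ accepts $w$ if and only if $w\models\varphi$.*

*Proof.* Let $S=\mathrm{Inf}(w)$, and let $d$ be the least depth at which nodes are selected infinitely often. From some point on, the current branch always passes through the same node $\nu$ of depth $d$, and all letters read lie in $S_\nu$. Hence $S\subseteq S_\nu$.

The node $\nu$ is selected infinitely often. Each of its children is therefore left infinitely often, always on a letter outside the label of that child. So $S$ meets $K_v(\lambda_{S_\nu})$ for every $v$ active in $S_\nu$. It does not meet this set for any other $v$, because $S\subseteq S_\nu$. Bottom-up induction gives $\lambda_S=\lambda_{S_\nu}$.

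Suppose that $\nu$ is selected on the last letter of a prefix of length $i$, and that this prefix leads $\mathcal B$ to $q'$. Then $w\models\varphi$ iff $u_{q'}w_i\models\varphi$. For large $i$, by (1), this holds iff $\xi_{u_{q'}}(\lambda_S)=1$. The least recurring priority is thus $2d$ if $w\models\varphi$, and $2d+1$ otherwise. □

### 3.2 Height of the Tree

**Lemma 7.** *Along any chain $S_0\supseteq S_1\supseteq\cdots$, the value $\lambda_{S_i}(v)$ rises at most $t_v$ times and falls at most $t_v$ times.*

*Proof.* We use induction on $t_v$. Let $v=\mathbf F\psi$. If $v$ rises from $S_i$ to $S_{i+1}$, then $K_v(\lambda_{S_{i+1}})\not\subseteq K_v(\lambda_{S_i})$. Since $\psi$ is monotone in the children of $v$, some child rises in the same step. So $v$ rises at most $\sum_c t_c=t_v-1$ times, where $c$ ranges over its children. Rises and falls alternate, so $v$ falls at most $t_v$ times. For $\mathbf G\psi$, exchange rises and falls. □

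**Proposition 8.** *The height of $\mathcal Z$ is at most $2t+4t\log t$.*

*Proof.* Fix a branch and an occurrence $v$. After a $v$-edge leaving a node labelled by $S$, all labels are disjoint from $K_v(\lambda_S)$. Hence different $v$-edges of the branch start at nodes that give different vectors of values to the children of $v$.

As in [ST83], call one child of $v$ with the largest subtree *heavy* and the others *light*. The heavy child has two possible values. By Lemma 7, the values of the light children change at most $\sum_{c\text{ light}}2t_c$ times. The branch therefore has at most

$$2\Big(1+\sum_{c\text{ light child of }v}2t_c\Big)$$

$v$-edges. The subtree of a light child is at most half as large as that of its parent. So each occurrence lies in the subtrees of at most $\log t$ light children. Summing over $v$ gives the claim. □

## 4 Formulae with Many Alternations

By Lemma 7, the limit value of a single subformula changes only linearly often. The extra logarithm in Proposition 8 accounts for changes deep in the formula that leave the limit value at the top unchanged. We now construct formulae in which such changes are frequent, and in which a finite prefix makes them affect the truth value at position $0$.

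### 4.1 Event Trees

**Definition 9 (Event tree).** *An* event tree *is a finite rooted tree in which every node $v$ has a family $\mathcal D_v$ of sets of its children. The pairs $(v,D)$ with $D\in\mathcal D_v$ are called* events.

We use two propositions $p_v,d_v$ for each node. A letter $\alpha$ *triggers* the event $(v,D)$ if $p_v\in\alpha$ and $D$ is the set of children $c$ of $v$ with $d_c\in\alpha$. We identify $(v,D)$ with the letter $\{p_v\}\cup\{d_c\mid c\in D\}$, which triggers no other event. Let $\gamma_v$ be a propositional formula over the $d_c$ that defines $\mathcal D_v$, and put

$$E_v:=\mathbf F\Big(p_v\wedge\gamma_v\wedge\bigwedge_{c\text{ child of }v}(\neg d_c\vee\neg E_c)\Big).$$

The *formula of the tree* is $E_{\mathrm{root}}$. Its length is $\mathcal O(\sum_v(1+|\gamma_v|))$. It has one temporal occurrence for each node, namely $E_v$ at even depths and $\neg E_v$ at odd depths.

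For a word $w$ and an event $e$, let $\tau(e)\in\mathbb N\cup\{-\infty,\infty\}$ be the supremum of the positions that trigger $e$. With $\max\emptyset=-\infty$, define

$$\theta(v):=\max\{\tau(v,D)\mid D\in\mathcal D_v\text{ and }\tau(v,D)>\theta(c)\text{ for all }c\in D\}. \tag{3}$$

**Lemma 10.** *We have $w_i\models E_v$ iff $i\le\theta(v)$. Moreover, the formula of a tree with $M$ events has at most $(M+1)^M$ different functions $\xi_u$.*

*Proof.* By induction, the argument of $E_v$ holds at position $j$ iff $j$ triggers some $(v,D)$ and $j>\theta(c)$ for all $c\in D$. The supremum of these positions is $\theta(v)$. This proves the first claim.

For the second, take a finite word $u$ and a valuation $x$, and define $\tau$ from $u$. Put $\theta(v)=\infty$ if $x$ makes $E_v$ true, and use (3) otherwise. The same induction shows that the backward evaluation makes $E_v$ true at a position $i<|u|$ iff $i\le\theta(v)$. So $\xi_u(x)=1$ iff $\theta(\mathrm{root})>-\infty$. Consequently $\xi_u$ depends only on which events are triggered in $u$ and on the relative order of their last occurrences. This information is described by a map from the events to $\{0,\dots,M\}$. □

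### 4.2 Schedules and Gadgets

A *schedule* for an event tree consists of two disjoint lists of events, both without repetitions. The list $\pi$ of *probes* is sorted by increasing depth of their nodes. The list $e_1\cdots e_s$ contains the *main events*. For each *stage* $j\in\{0,\dots,s-1\}$, let

$$z_j:=e_{j+1}\cdots e_s,\qquad W_j:=\pi\,z_0\,z_j^{\,\omega}.$$

We say that $e_1,\dots,e_j$ have *expired* at stage $j$. With $\theta$ computed on $W_j$, a node $v$ is

- *live* if $\theta(v)=\infty$, that is, $E_v$ holds at every position;
- *lit* if $\theta(v)>-\infty$, that is, $E_v$ holds at position $0$;
- *blocked* if for each of its main events $(v,D)$ the set $D$ contains a live node.

**Lemma 11.** *The following hold at every stage.*

*(a) A node $v$ is live iff it has an unexpired main event $(v,D)$ with no live node in $D$.*

*(b) If $(v,D)$ is the most recently expired event in the subtree of $v$, and $D$ contains no live node, then $v$ is lit.*

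*(c) A blocked node $v$ is lit iff it has a probe $(v,D)$ with no lit node in $D$.*

*Proof.* Exactly the unexpired main events have $\tau=\infty$, which gives (a). The events with $\tau\in\mathbb N$ are the probes followed by the expired events, in the order of the lists. In (b), each $\theta(c)$ with $c\in D$ is therefore smaller than $\tau(v,D)$. In (c), only probes can contribute to (3). A probe of $v$ precedes every occurrence of an event of a child $c$, so its time exceeds $\theta(c)$ iff $c$ is not lit. □

Declare the root *even* or *odd*, and let parities alternate along the edges. The *signal* of a node is $1$ if the node is even and lit, or odd and not lit. Otherwise it is $0$. The signal of an even root at stage $j$ is thus the truth value of the formula on $W_j$.

**Definition 12 (Gadget).** *A* gadget with $R$ rounds *is an event tree with a schedule, a parity, and stages*

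$$\mathit{ready}_0<\mathit{full}_1<\mathit{spent}_1<\mathit{ready}_1<\dots<\mathit{full}_R<\mathit{spent}_R<\mathit{ready}_R,$$

*where $\mathit{ready}_{r-1},\mathit{full}_r,\mathit{spent}_r$ are consecutive, such that*

1. *among the stages from $\mathit{ready}_0$ to $\mathit{ready}_R$, the root is live exactly at the stages $\mathit{full}_r$;*
2. *the root is lit at each stage $\mathit{spent}_r$;*
3. *the root has signal $0$ at each stage $\mathit{ready}_r$.*

*The stages from $\mathit{spent}_r$ to $\mathit{ready}_r$ form the $r$th* recovery. *Its* yield *is the number of times the signal of the root changes during these stages.*

*Example 13.* A *pulse* has a root $v$ with children $a$ and $b$, and $b$ has one child $c$. Its main events are

$$(a,\emptyset),\quad(v,\{a,b\}),\quad(c,\emptyset),\quad(b,\{c\}).$$

It has the probe $(v,\emptyset)$ if $v$ is odd, and no probe if $v$ is even. There are no other events. By Lemma 11(a), the node $a$ is live only at stage $0$, and $b$ only at stage $3$. At these two stages $v$ is blocked and has signal $0$ by (c). At stage $1$ it is live. At stage $2$ it is not live, but it is lit by (b). A pulse is thus a gadget with one round.

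We now combine gadgets so that each recovery contains a recovery of a child and one more change of the signal. A *transversal* of a collection of pairs is a set containing exactly one member of each pair.

**Lemma 14 (Composition).** *Let $v$ have $k\ge3$ pairs of children, each child being the root of a gadget whose parity is opposite to that of $v$. Let $D_0,\dots,D_{R+1}$ be distinct transversals, where $D_r$ arises from $D_{r-1}$ by replacing a child $\mathit{out}_r$ with its partner $\mathit{in}_r$. Assume that each child $c$ has at least $|\{r\mid \mathit{out}_r=c\}|$ rounds, and at least one more if $c\notin D_0$.*

*Put $C_r:=D_r\cap D_{r+1}$. Give $v$ the main events $(v,D_1),\dots,(v,D_R)$ and the probes*

- *$(v,\{c\})$ for all children $c$, if $v$ is even;*
- *$(v,C_r)$ for $0\le r\le R$, if $v$ is odd.*

*Then there is a schedule that makes $v$ the root of a gadget with $R$ rounds. If $r$ is the $i$th index with $\mathit{in}_r=c$, then the yield of the $r$th recovery of $v$ is one more than the yield of the $i$th recovery of $c$.*

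*Proof.* We merge the lists of the children, preserving the order within each, and insert the events of $v$. By (3), whether a node is live or lit depends only on the relative order of the values $\tau$ in its subtree and on which of them are infinite. Each child therefore behaves as it does in its own gadget at the corresponding stage.

*The schedule.* The probes are merged by depth. The list of main events starts with those that bring the children in $C_0$ to their stage $\mathit{ready}_0$ and all other children to their stage $\mathit{full}_1$. This defines the stage $\mathit{ready}_0$ of $v$. We maintain the following invariant. At the stage $\mathit{ready}_r$ of $v$, the children in $C_r$ are at ready stages, the others are at full stages, and the expired events of $v$ are $(v,D_1),\dots,(v,D_r)$.

Round $r$ extends the list in four steps.

1. One event takes $\mathit{in}_r$ from full to spent. This gives the stage $\mathit{full}_r$ of $v$.
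2. The event $(v,D_r)$ expires. This gives $\mathit{spent}_r$.
3. One event takes $\mathit{out}_{r+1}$ from ready to full.
4. The child $\mathit{in}_r$ runs through its recovery. This ends at $\mathit{ready}_r$.

Step 1 is possible since $\mathit{in}_r\notin C_{r-1}$. As $D_{r+1}\ne D_{r-1}$, we have $\mathit{out}_{r+1}\ne \mathit{in}_r$. Hence $\mathit{out}_{r+1}\in C_{r-1}$, as step 3 requires, and $\mathit{in}_r\in C_r$. A child $c$ reaches a full stage once for each $r$ with $\mathit{out}_r=c$, and once more if $c\notin D_0$, so it has enough rounds. The invariant is preserved. After round $R$ we append the remaining main events of the children.

*Conditions 1 and 2.* At $\mathit{full}_r$ and $\mathit{spent}_r$, the children that are not live are exactly those in $D_r$. Every other transversal contains a live child. By Lemma 11(a), $v$ is live at $\mathit{full}_r$ and not at $\mathit{spent}_r$. By (b), it is lit at $\mathit{spent}_r$. After step 3 and up to $\mathit{ready}_r$, the children that are not live form $C_r$. This set contains no transversal, so $v$ is blocked and not live. The same holds at $\mathit{ready}_0$.

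*The signal.* Consider a stage after step 3 and up to $\mathit{ready}_r$. Every child other than $\mathit{in}_r$ is either full, and hence lit, or ready, and hence has signal $0$. We apply Lemma 11(c).

- If $v$ is even, its ready children are odd and thus lit. So $v$ is lit iff $\mathit{in}_r$ is not.
- If $v$ is odd, its ready children are not lit. The children that are not lit form $C_r$ if $\mathit{in}_r$ is not lit, and $C_r\setminus\{\mathit{in}_r\}$ otherwise. The set of every probe of $v$ has $k-1$ elements, and $C_r$ is one of these sets. Again $v$ is lit iff $\mathit{in}_r$ is not.

As their parities differ, $v$ and $\mathit{in}_r$ have the same signal at all these stages. In particular, $v$ has signal $0$ at $\mathit{ready}_r$ for $r\ge1$. At $\mathit{ready}_0$, an even $v$ has only lit children, and an odd $v$ is lit by its probe $(v,C_0)$. This completes condition 3.

At $\mathit{spent}_r$, both $v$ and $\mathit{in}_r$ are lit, so their signals differ. Step 3 does not affect $\mathit{in}_r$ and therefore changes the signal of $v$. During step 4 the two signals change together. This gives the stated yield. □

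### 4.3 Nested Gray Codes

We define gadgets $\mathcal G_h$ of either parity, with $R=2^h+1$ rounds, by induction on $h\ge0$. The root has $k=h+3$ pairs of children, numbered from $0$. Start with any transversal $D_0$. For $1\le r<2^h$, obtain $D_r$ by switching pair $j$, where $2^j$ is the largest power of two dividing $r$. This is the reflected Gray code on the first $h$ pairs. The last three transversals arise by switching the pairs $h$, $h+1$ and $h+2$. All the transversals are distinct.

A pair $j\le h-2$ is switched $2^{i+1}$ times, where $i=h-2-j$. We let it consist of two copies of $\mathcal G_i$. Each copy occurs $2^i$ times as $\mathit{out}_r$, so its $2^i+1$ rounds suffice. Each of the at most four remaining pairs is switched once and consists of two pulses. Lemma 14 now provides the schedule.

It remains to choose the family $\mathcal D_v$ of the root. It must contain the sets used in the schedule, and further sets do not affect the gadget. We want the family to be small and to have a short definition. Between two consecutive switches of pair $j$, every lower pair is switched an even number of times. So all sets $C_r$ that miss pair $j$ make the same choice in the pairs below $j$. Let $\mathcal D_v$ consist of

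- all singletons and all transversals;
- for each $j$, all sets that miss pair $j$, make this choice in the pairs below $j$, and contain exactly one member of each pair above $j$.

Then $|\mathcal D_v|\le 2k+2^k+\sum_j2^{k-1-j}\le3\cdot2^k$, and the description gives a formula $\gamma_v$ of length $\mathcal O(k^2)$.

Let $\eta_h$ be the formula of the even gadget $\mathcal G_h$.

**Proposition 15.** *Let $h\ge4$. The formula $\eta_h$ has length $\mathcal O(2^h)$, and its tree has $\mathcal O(h2^h)$ events. There are $L\ge h2^h/7$ and stages $j_0<\dots<j_{2L}$ such that $W_{j_a}\models\eta_h$ iff $a$ is even.*

*Proof.* By induction, $\mathcal G_h$ contains at most $2^{h-i}$ copies of $\mathcal G_i$, since $2\sum_{g=i}^{h-2}2^{g-i}\le2^{h-i}$. The root of such a copy and the at most eight pulses directly below it contribute $\mathcal O((i+3)^2)$ to the length and $\mathcal O(2^i)$ events. Summing over $i\le h$ gives the first two claims.

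Let $Y_h$ be the total yield of the first $2^h$ recoveries of $\mathcal G_h$, minimized over the two parities. For $i\le h-2$, each of the two copies of $\mathcal G_i$ directly below the root occurs $2^i$ times as $\mathit{in}_r$, always with $r<2^h$. By Lemma 14,

$$Y_h\ge2^h+2\sum_{i=0}^{h-2}Y_i .$$

For $h\ge1$ we have $\sum_{i=0}^{h-2}i2^i=(h-3)2^{h-1}+2$, so induction gives $Y_h\ge h2^h/3$.

The truth value of $\eta_h$ on $W_j$ thus changes at least $h2^h/3$ times as $j$ grows. Take stages with alternating values, and drop the first and the last where the value is false. This leaves $2L+1$ stages with $L\ge h2^h/6-1\ge h2^h/7$. □

## 5 Lower Bound for the Rabin Condition

Proposition 15 embeds a parity condition with $2L+1$ priorities in $\eta_h$. We now take a conjunction of $m$ such conditions, a generalized parity condition in the sense of [CHP07]. The next lemma uses the classical arguments of [DJW97, Löd99] for states and of [Wag79] for pairs. We prove it in the form we need.

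Suppose we have a finite word $u$ and non-empty words $b^i_a$, called *blocks*, for $1\le i\le m$ and $0\le a\le2L$. For $\vec a\in\{0,\dots,2L\}^m$, let $\Gamma(\vec a)$ be the collection of blocks $b^i_c$ with $c\ge a_i$. Consider the following property of a formula $\varphi$.

> $(*)$ If $w$ consists of $u$ followed by an infinite sequence of blocks, and those used infinitely often form $\Gamma(\vec a)$, then $w\models\varphi$ iff all $a_i$ are even.

**Lemma 16.** *If $(*)$ holds, then every deterministic Rabin automaton for $\varphi$ has at least $(m!)^L$ states. If $(*)$ holds with $m=1$, then it has at least $L+1$ pairs.*

*Proof.* Consider the states reached on $u$ followed by finitely many blocks. Call a non-empty set of such states *$\vec a$-closed* if it is closed under reading blocks of $\Gamma(\vec a)$. The set of all these states is $\vec 0$-closed, and a closed set remains closed when $\vec a$ increases. A minimal $\vec a$-closed set is strongly connected under $\Gamma(\vec a)$. Each of its states thus lies on a loop that uses exactly the blocks of $\Gamma(\vec a)$.

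Let all $a_i$ be even and put $r_i=L-a_i/2$. We show by induction on $\sum_ir_i$ that every $\vec a$-closed set $P$ satisfies

$$|P|\ge\frac{(r_1+\dots+r_m)!}{r_1!\cdots r_m!}.$$

This is clear if the sum is $0$. Otherwise, for each $i$ with $r_i>0$, choose a minimal $(\vec a+\vec e_i)$-closed set $P_i\subseteq P$, where $\vec e_i$ is the $i$th unit vector. It is also $(\vec a+2\vec e_i)$-closed, so the induction hypothesis applies to it. By the recurrence for multinomial coefficients, it suffices to show that the sets $P_i$ are disjoint.

Suppose $q\in P_i\cap P_{i'}$ with $i\neq i'$. Let $u'$ consist of $u$ followed by blocks and lead to $q$. Take loops $y$ and $y'$ at $q$ using exactly $\Gamma(\vec a+\vec e_i)$ and $\Gamma(\vec a+\vec e_{i'})$. By $(*)$, the words $u'y^\omega$ and $u'y'^\omega$ are rejected, whereas $u'(yy')^\omega$ is accepted. The set of recurring states of the third run is the union of those of the first two. But if a union of two sets satisfies a Rabin pair, so does one of them. This is a contradiction.

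For $\vec a=\vec0$ we obtain at least $(mL)!/(L!)^m\ge(m!)^L$ states.

Now let $m=1$. Choose $P_0\supseteq\dots\supseteq P_{2L}$, where $P_a$ is a minimal $a$-closed set. Let $Q_a$ be the set of all states visited while reading blocks of $\Gamma(a)$ from $P_a$. Then $Q_0\supseteq\dots\supseteq Q_{2L}$. By strong connectivity and $(*)$, each $Q_a$ is the set of recurring states of a run that is accepting iff $a$ is even. A pair satisfied by two sets of this chain is satisfied by all sets between them. Hence $Q_0,Q_2,\dots,Q_{2L}$ need different pairs. □

Let $\varphi_{h,m}$ be the conjunction of $m$ copies of $\eta_h$ over disjoint sets of propositions.

**Proposition 17.** *For $h\ge4$, the formula $\varphi_{h,m}$ satisfies $(*)$ with the number $L$ of Proposition 15.*

*Proof.* Let $u$ be the concatenation of the words $\pi z_0$ of all copies. Let $b^i_a$ be the word $z_{j_a}$ of copy $i$. A letter of one copy triggers no event of another.

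Take $w$ as in $(*)$ and consider copy $i$. The events occurring infinitely often are those of $z_{j_{a_i}}$. Each probe occurs once, before all main events. Every block of the copy is a suffix of its list of main events, so the last occurrences of the remaining main events are in the order of that list. The values $\tau$ are thus ordered as on $W_{j_{a_i}}$. By Lemma 10 and Proposition 15, copy $i$ holds on $w$ iff $a_i$ is even. □

## 6 Complexity

We now put the estimates together.

*Proof (of Theorem 1).* For claim 1, let $H$ be the height of $\mathcal Z$. By Proposition 8, $H\in\mathcal O(n\log n)$. Each node has at most $t\le n$ children, and $\mathcal P$ uses at most $2H+2$ priorities. Therefore

$$|\mathcal P|\le|\mathcal B|\cdot t^H\cdot(2H+2)\le|\mathcal B|\cdot2^{\mathcal O(n\log^2n)},$$

and $\mathcal P$ recognizes $\varphi$ by Proposition 6.

For claim 2, each function $\xi_u$ of $\varphi_{h,m}$ is the conjunction of the corresponding functions of the $m$ copies. Each copy has $M\in\mathcal O(h2^h)$ events and $\mathcal O(2^h)$ propositions. By Lemma 10 and (2), there is an integer constant $\kappa$ such that, for all $h\ge4$ and $m\ge1$,

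$$\log|\mathcal A(\varphi_{h,m})|\le\kappa\, m\,h^22^h .$$

By Lemma 16 and Proposition 17, every deterministic Rabin automaton $\mathcal R$ for $\varphi_{h,m}$ satisfies

$$\log|\mathcal R|\ge L\log(m!)\ge\frac{h2^h}{7}\cdot m\,(\log m-2).$$

Take $m=2^{(7\kappa+8)h}$. Then $(\log m-2)/7\ge(\kappa+1)h$, and so

$$\log\frac{|\mathcal R|}{|\mathcal A(\varphi_{h,m})|}\ge m\,2^h\,h^2 .$$

The length of $\varphi_{h,m}$ is at most $\kappa' m2^h=\kappa'2^{(7\kappa+9)h}$ for a constant $\kappa'$. Given a large $n$, choose the largest $h$ for which this bound is at most $n$. Then $m2^h\in\Theta(n)$ and $h\in\Theta(\log n)$, which proves the claim.

For claim 3, take $m=1$. The formula $\eta_h$ has length $\mathcal O(2^h)$ and needs more than $h2^h/7$ pairs by Lemma 16. □

Applying claim 1 to a smallest generalized Rabin automaton, and using claim 2, we get the answer to our question.

**Corollary 18.** *Over all formulae of the $(\mathbf F,\mathbf G)$-fragment of length at most $n$, the largest ratio between the sizes of a smallest deterministic Rabin automaton and a smallest deterministic generalized Rabin automaton is $2^{\Theta(n\log^2n)}$.*

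Compared with the bounds of [KE12], the number of copies of the state space drops from $n^{2^n}$ to $2^{\mathcal O(n\log^2 n)}$, and the number of pairs from $2^n$ to $\mathcal O(n\log n)$. The automaton $\mathcal P$ achieves both bounds at once.

## 7 Discussion on Extensions

Corollary 18 also holds with parity or Streett automata in place of Rabin automata. Indeed, a parity condition is both a Rabin and a Streett condition. For the Streett lower bound, negate $\varphi_{h,m}$. This does not change the size of a smallest generalized Rabin automaton, since every Muller condition can be written as a generalized Rabin condition.

The lower bound needs a growing set of propositions. If $Ap$ is fixed, we can keep just one child for each label at every node of $\mathcal Z$. The size of the tree is then bounded in terms of $|\Sigma|$ alone, and so is the ratio.

The upper bound needs the formula to be a tree. It fails if $n$ counts only *distinct* temporal subformulae, which is the parameter behind the bound of [KE12]. To see this, read the letters over $a_0,\dots,a_{k-1}$ as binary numbers, with $a_0$ least significant, and put

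$$\beta_j:=\mathbf{GF}\Big(a_j\wedge\bigwedge_{i>j}(a_i\vee\neg\beta_i)\Big).$$

This is a binary search for a maximum. By downward induction on $j$, the formula $\beta_j$ holds on $w$ iff bit $j$ of $\max\mathrm{Inf}(w)$ is set. Take the conjunction of two copies of $\neg\beta_0$ over disjoint propositions. It satisfies $(*)$ with $m=2$, $L=2^{k-1}-1$, the empty word $u$, and the number $2L-a$ of copy $i$ as the block $b^i_a$. It therefore needs at least $2^{2^{k-1}-1}$ Rabin states. Yet it has at most $8k$ distinct temporal subformulae, and a generalized Rabin automaton for it only needs to store the last letter.

## 8 Conclusions

For the (**F**,**G**)-fragment with unrestricted propositions, replacing generalized Rabin acceptance by Rabin acceptance costs a factor of $2^{\Theta(n\log^2n)}$ in the worst case, where $n$ is the length of the formula. This is far below the doubly exponential $\mathcal{GR}$-factor, and asymptotically above the factorial cost of strong fairness. In our hard formulae, the additional logarithm comes from a finite prefix that makes the truth value depend on limit behaviour at many nesting depths.

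The results are asymptotic. We have not optimized the constants or implemented the construction. We also leave open the exact ratio for the extensions with **X** and **U**.
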